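# When Softened Sign Compensation Gives Zero-Error Tracking in Command Filtered Backstepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Song remove the residual error of command filtered backstepping with a softened sign function whose width shrinks to zero. This function also drives the filters whose errors it must dominate, and we ask when the resulting loop converges. We consider strict-feedback plants of order $n$ with unit control gains and smooth nonlinearities with bounded derivatives, and widths that decay at a common exponential rate. Apart from boundary cases, set-point regulation with convergent control and control rate occurs on a set of initial states of positive measure exactly when an explicit polynomial of degree $2n-2$ is Hurwitz. With suitable gains and bandwidths, the same condition gives semiglobal zero-error tracking of smooth references with bounded derivatives, without any hypothesis on the filter errors. For third-order set-point regulation, under a mild condition on the last compensator gain, we prove more: if the second loop gain is less than four times the first, almost no solution is bounded with vanishing output error. For equal filters of large bandwidth, the critical ratio tends to $2+\sqrt5$.

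## I. Introduction

Backstepping [1] controls a strict-feedback system at the price of repeatedly differentiating virtual controls. Dynamic surface control [2] and command filtered backstepping [3] replace these derivatives by filter signals. The analysis in [3] fixes the feedback gains and increases the filter bandwidth, which leaves a small tracking error. The finite-time design in [4] also converges to a residual set.

Ye and Song [5] proposed to remove this error by inserting $l_i\zeta_i/\sqrt{\zeta_i^2+\sigma_i^2}$, with $\sigma_i(t)$ integrable, into both the compensator and the virtual controls. Their proof assumes that $l_i$ dominates the $i$th filter error. That error itself depends on $l_i$, so the assumption is a property of the solution and cannot be used as a tuning rule. Other asymptotic designs [6]–[9] give sufficient conditions for different controllers. We know of no result for this family that locates the boundary between convergence and failure.

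The difficulty is that the slope $l_i/\sigma_i$ diverges while the bandwidth stays fixed, which reverses the limit taken in [3]. The closest earlier work concerns one ideal relay, whose fast switching is governed by the relative degree [10], [11]. Reference [12] treats one relay behind a first-order lag. Here there are $n-1$ nested, filtered, softened relays, and the ratios of their slopes matter. For the class of plants and widths stated in the abstract, our contributions are as follows.

- We give a Hurwitz criterion for set-point regulation with convergent control and control rate. It holds in every order and is exact up to boundary cases. It limits the decay rate of the widths and excludes identically tuned channels when $n\ge3$.
- We prove that the controller of [5], suitably tuned, achieves semiglobal zero-error tracking with fixed bandwidths. No bound on the filter errors is assumed.
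- For $n=3$ and a constant reference, under a mild gain condition, we locate the gain ratio below which bounded zero-error regulation itself fails. The tuning of the example in [5] lies below it.

## II. Problem Formulation

Let $n\ge2$ and $m=n-1$. Consider

$$\dot x_i=x_{i+1}+f_i(x_1,\dots,x_i,t),\quad i=1,\dots,n,\qquad x_{n+1}=u. \tag{1}$$

Put $\phi(y)=y/\sqrt{1+y^2}$. Writing $a_i$ for the filter outputs, the design of [5] is

$$\begin{aligned}
&z_i=x_i-a_{i-1},\qquad s_i=z_i-\zeta_i,\qquad v_i=l_i\phi(\zeta_i/\sigma_i),\\
&\delta_i\dot a_i=\mu(\alpha_i-a_i)\qquad(1\le i\le m),\\
&\dot\zeta_i=-k_i\mu\zeta_i-\zeta_{i-1}+\zeta_{i+1}+(a_i-\alpha_i)-v_i,\\
&\alpha_i=-k_i\mu z_i-z_{i-1}+\dot a_{i-1}-f_i-v_i-\phi(s_i/\sigma_i),\qquad u=\alpha_n .
\end{aligned} \tag{2}$$

Here $a_0=x_d$ is the reference, the term $a_n-\alpha_n$ is absent, and components of $z,s,\zeta$ with index $0$ or $n+1$ vanish. The constants $k_i,l_i,\delta_i$ are positive. The gain $\mu(t)\ge1$ is continuous and equals a constant $\bar\mu$ for $t\ge T$.

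**Assumption 1.** The reference $x_d$ is smooth, and it and each of its derivatives are bounded.

**Assumption 2.** The $f_i$ are known and smooth. The functions $f_i(0,t)$ and each partial derivative of positive order are bounded.

**Assumption 3.** $\sigma_i(t)=b_ie^{-\lambda t}$, with $b_i,\lambda>0$.

Fix constants $\theta_i,\vartheta$ with $|\partial f_i/\partial x_i-\theta_i|\le\vartheta$ for $i\le m$. Define the ideal motion by $x_1^*=x_d$, $x_{i+1}^*=\dot x_i^*-f_i(x^*,t)$ and $u^*=x^*_{n+1}$. In the *set-point case*, $x_d$ is constant, the $f_i$ do not depend on $t$, and we take $\theta_i=\partial f_i/\partial x_i(x^*)$.

For $r\in\{0,1\}$, a solution **$C^r$-tracks** if

$$z\to0,\qquad x-x^*\to0,\qquad (u-u^*)^{(j)}\to0\quad(0\le j\le r).$$

Thus $C^1$-tracking is zero-error tracking without residual chattering in the control or its rate. The objective is to find the parameters for which it occurs. An initial state is a point $(x,\zeta,a)(0)\in\mathbb R^{3n-1}$, and "null" refers to Lebesgue measure.

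We use the notation

$$\omega_i=\bar\mu/\delta_i,\quad c_i=k_i\bar\mu,\quad K_i=\omega_il_i/b_i,\quad l=\min_i l_i,$$

$$\varepsilon=e^{-\lambda t/2},\quad y_i=\zeta_i/\varepsilon^2,\quad \varphi_i(y)=l_i\phi(y/b_i).$$

We call $K_1,\dots,K_m$ the loop gains. *Whenever $l$ is taken large, the slopes $l_i/b_i$ are held fixed.* The letters $c,C$ denote positive constants.

The closed loop is Lipschitz in the state, uniformly on bounded time intervals, so its flow is a global diffeomorphism. For $t\ge T$, equations (1) and (2) become

$$\dot s_i=-c_is_i-s_{i-1}+s_{i+1}-\phi(s_i/\sigma_i), \tag{3}$$

$$\dot\zeta_i+\dot a_{i-1}=\zeta_{i+1}+a_i+f_i+s_{i+1}-\dot s_i\qquad(i\le m), \tag{4}$$

$$\dot\zeta_i+\dot a_i/\omega_i=-c_i\zeta_i-\zeta_{i-1}+\zeta_{i+1}-\varphi_i(y_i)\qquad(i\le n), \tag{5}$$

with no $\dot a_n$ term. A function is *negligible* if it is $O(\varepsilon^N)$ for every $N$.

**Lemma 1.** The function $s(\cdot)$ is determined by $s(0)$, and $|s(t)|\le|s(0)|e^{-(t-T)\min c_i}$ for $t\ge T$. Moreover, $|s|+|\dot s|+|\ddot s|\le C_N|s(0)|\varepsilon^N$ for $t>T$ and every $N$, uniformly for bounded $s(0)$.

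*Proof:* Equation (3) holds for all $t$ with $k_i\mu$ in place of $c_i$. Hence

$$\tfrac12\tfrac{d}{dt}|s|^2=-\sum_i\big(k_i\mu+(s_i^2+\sigma_i^2)^{-1/2}\big)s_i^2 .$$

This gives the first bound, which in turn makes the coefficients tend to infinity. The derivative bounds follow from (3). ∎

**Lemma 2.** Let $\mathcal C$ be a Borel set of initial states. Suppose that, for each $s(0)$, its solutions are covered by countably many closed families with the following property. At some time, a quadratic form in $(\zeta,a)$ that takes a positive value is nonpositive on the difference of any two members. Then $\mathcal C$ is null.

*Proof:* At that time, each line in a fixed positive direction meets the family at most once. Apply Fubini's theorem, pull back by the flow, and integrate over $s(0)$. ∎

The last lemma is the path-integral device of [13]. The *symbol* of a quadratic form $Q(w_0,\dots,w_4)$ is the polynomial in $\nu=\Omega^2$ obtained by replacing $w_iw_k$ with $\operatorname{Re}[(\mathrm j\Omega)^i(-\mathrm j\Omega)^k]$. Let $\mathcal D=\sum_{i=0}^3w_{i+1}\partial/\partial w_i$.

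**Lemma 3.** If the symbol of $Q$ has degree four and is positive on $[0,\infty)$, then $Q+\mathcal DP$ is positive definite for some quadratic form $P(w_0,\dots,w_3)$.

*Proof:* Forms $\mathcal DP$ have zero symbol, and integration by parts reduces any form, modulo these, to $\sum\pi_kw_k^2$. So forms with equal symbols differ by some $\mathcal DP$. For small $c$, spectral factorization writes the symbol of $Q$ as $c\sum_{k=0}^4\Omega^{2k}+|\sum h_k(\mathrm j\Omega)^k|^2$ with real $h_k$. This is the symbol of $c\sum w_k^2+(\sum h_kw_k)^2$. ∎

## III. Main Results

### A. Approximate steady motion

Let $\mathcal O_k$ be the class of functions that are $O(e^{-k\lambda t})$ together with each derivative.

**Proposition 1.** For large $l$ there are functions $\bar\zeta,\bar a$ on an interval $[t_0,\infty)$ that satisfy (4) with $s=0$, and satisfy (5) up to a residual in $\mathcal O_{n+2}$. The functions $\bar\zeta$, $\bar a_i-x^*_{i+1}$ and $\bar y_n$ lie in $\mathcal O_1$. The time $t_0$ and all bounds are independent of $l$.

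*Proof:* Given a function $\zeta$, put $x_1=x_d+\zeta_1$, $x_{i+1}=\dot x_i-f_i$ and $a_i=x_{i+1}-\zeta_{i+1}$. Then (4) holds with $s=0$. Equation (5) reads $\varphi_i(y_i)=\mathcal F_i[\zeta]$, where $\mathcal F$ is a differential expression independent of $l$.

By Assumptions 1 and 2, $\mathcal F[0]\in\mathcal O_0$, and $\mathcal F_n[0]=0$. If two arguments in $\mathcal O_0$ differ by an element of $\mathcal O_k$, so do their images under $\mathcal F$. On $|v|\le l_i/2$, each derivative of positive order of

$$\varphi_i^{-1}(v)=(b_i/l_i)\,v\,(1-v^2/l_i^2)^{-1/2}$$

is bounded uniformly in $l\ge1$.

Put $\zeta^0=0$ and $\zeta_i^{k+1}=e^{-\lambda t}\varphi_i^{-1}(\mathcal F_i[\zeta^k])$. By induction, the iterates are defined for large $l$ and $t$, and $\zeta^{k+1}-\zeta^k\in\mathcal O_{k+1}$. The residual of $\zeta^k$ is $\mathcal F[\zeta^{k-1}]-\mathcal F[\zeta^k]\in\mathcal O_k$. Take $k=n+2$. ∎

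In the set-point case we use the exact equilibrium $\bar\zeta=0$, $\bar a_i=x_{i+1}^*$, for any $l$.

### B. Scaled error system and its polynomial

A tilde denotes the difference between a solution and a comparison motion. The comparison motion is either the barred one or a second solution with the same $s$. For a *weight* $r\in[0,1]$, put

$$Z_i=\frac{\tilde\zeta_i}{\varepsilon^{n+1+r-i}},\qquad A_i=\frac{\tilde a_i}{\varepsilon^{n+r-i}}\quad(i\le m),\qquad \eta=\frac{\tilde\zeta_n}{\varepsilon^{2+r}}.$$

Let $\xi=(Z_1,A_1,\dots,Z_m,A_m)$, and let a prime denote $d/d\tau=\varepsilon\,d/dt$.

Let $\hat K_i/\omega_i$ and $\hat\kappa$ be the secant slopes of $\varphi_i$ and $\varphi_n$ between the two motions. Let $\hat\theta_i$ be the mean of $\partial f_i/\partial x_i$ on the segment joining them. Write $p=d/d\tau$, $p_i=p-\varepsilon\lambda(n+1+r-i)/2$ and $A_0=Z_n=0$. Then (4) and (5) give, for $i\le m$,

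$$\begin{aligned}
(p_i-\varepsilon\hat\theta_i)(Z_i+A_{i-1})&\simeq Z_{i+1}+A_i,\\
p_{i+1}A_i+\varepsilon\omega_ip_iZ_i&\simeq-\hat K_iZ_i+\varepsilon\omega_iZ_{i+1},
\end{aligned} \tag{6}$$

where $\simeq$ means equality up to $O(\varepsilon^2|\xi|+\varepsilon|\eta|+\varepsilon d)$. For comparison with the barred motion, $d=\varepsilon+\varepsilon^{-n-3}|s|$. In the set-point case the first summand is absent, so $d$ is negligible. For two solutions, $d=0$.

The derivatives in (6) occur in unit triangular order. Solving for them, and adding (5) for $i=n$, gives

$$\xi'\simeq M(\varepsilon,\hat K,\hat\theta)\xi,\qquad \dot\eta=-\big(\hat\kappa/\varepsilon^2+O(1)\big)\eta-Z_m+O(d), \tag{7}$$

where $M=M_0(K)+\varepsilon M_1(K,\theta)+O(\varepsilon^2)$ is polynomial in its arguments. The constants are uniform for large $l$.

Now set

$$\beta_i=\omega_i-\theta_i-\left(n+r-i+\tfrac12\right)\lambda .$$

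Starting from $E_{-1}=0$, $E_0=1$ and $J_0=0$, define

$$\begin{aligned}
E_i&=p^{2i}+K_iE_{i-1},\\
J_i&=(\beta_1+\dots+\beta_i)p^{2i-1}+K_iJ_{i-1}+\omega_iK_{i-1}\,p\,E_{i-2}.
\end{aligned} \tag{8}$$

Put $E=E_m$, $J=J_m$ and $H=E+J$.

**Proposition 2.** The characteristic polynomial of $M(\varepsilon,K,\theta)$ is $E+\varepsilon J+O(\varepsilon^2)$. If all $K_i>0$, a solution of $\xi'=M_0\xi$ whose component $A_m$ is a polynomial in $\tau$ vanishes.

*Proof:* With $X_i=Z_i+A_{i-1}$, the frozen equations (6) are equivalent to

$$X_{i+1}=(p_i-\varepsilon\theta_i)X_i,\qquad (p_{i+1}+\varepsilon\omega_i)Z_{i+1}=p_{i+1}X_{i+1}+(K_i+\varepsilon\omega_ip_i)Z_i .$$

Successive elimination gives $Z_{i+1}\prod_{j\le i}(p_{j+1}+\varepsilon\omega_j)=\Delta_iX_1$, where $\Delta_0=1$ and

$$\Delta_i=p_{i+1}\prod_{j\le i}(p_j-\varepsilon\theta_j)\prod_{j<i}(p_{j+1}+\varepsilon\omega_j)+(K_i+\varepsilon\omega_ip_i)\Delta_{i-1}. \tag{9}$$

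Since $Z_n=0$, the determinant is the monic polynomial $\Delta_m$. The first product in (9) equals

$$p^{2i}+\varepsilon(\beta_1+\dots+\beta_i-\omega_i)p^{2i-1}+O(\varepsilon^2).$$

Induction now gives $\Delta_i=E_i+\varepsilon J_i+O(\varepsilon^2)$.

At $\varepsilon=0$, if $X_n=A_m$ is a polynomial, so are all $X_i$ and then all $Z_i$. Since $E(0)\ne0$, the matrix $M_0$ is invertible, so a polynomial solution is zero. ∎

**Proposition 3.** Compare a solution with the barred motion. If it $C^r$-tracks, then $(\xi,\eta)\to0$ at weight $r$. For $r=1$ the converse holds.

*Proof:* Suppose that the solution $C^r$-tracks. Then $\tilde\zeta\to0$ and $\dot{\tilde x}\to0$. We show by downward induction that $\tilde y_i\to0$ and $\dot{\tilde\zeta}_i\to0$. For $i<n$, the induction hypothesis gives $\dot{\tilde a}_i=\dot{\tilde x}_{i+1}-\dot{\tilde\zeta}_{i+1}-\dot s_{i+1}\to0$. So in all cases (5) gives

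$$\varepsilon^2\dot{\tilde y}_i=-\big[\varphi_i(\bar y_i+\tilde y_i)-\varphi_i(\bar y_i)\big]+o(1). \tag{10}$$

As $\bar y_i$ is bounded and $\varphi_i$ is strictly increasing, $\tilde y_i\to0$. Then $\dot{\tilde\zeta}_i\to0$ by (5). In particular, $\varepsilon\eta=\varepsilon^{1-r}\tilde y_n\to0$.

Suppose $|\xi(\tau_k)|\ge c$ with $\tau_k\to\infty$. By (7), a subsequence of $\xi(\tau_k+\cdot)/|\xi(\tau_k)|$ converges on $[0,1]$ to a nonzero solution of $\xi'=M_0(K^\infty)\xi$, with all $K_i^\infty>0$. On the other hand,

$$\tilde x_n=\varepsilon^{1+r}(A_m+o(1)),\qquad \tilde x_n^{(1+r)}\to0 .$$

Taylor's formula on intervals of length $O(\varepsilon)$ shows that the limiting $A_m$ is a polynomial. This contradicts Proposition 2. Hence $\xi\to0$, and (7) gives $\eta\to0$.

Conversely, let $(\xi,\eta)\to0$ at weight $1$. Then $\xi'\to0$, so $\tilde y_i$, $\tilde a_i$ and their first time derivatives tend to zero for $i\le m$. Also $y_n\to0$, so $\dot\zeta_n\to0$. Differentiating (5) for $i=n$ gives

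$$\varepsilon^2\ddot y_n=-\varphi_n'(y_n)\dot y_n+o(1).$$

Thus $\dot y_n\to0$ and $\ddot\zeta_n\to0$. Differentiating the differences of (4) and (5) in triangular order gives $\ddot{\tilde a}_m\to0$. Therefore $\tilde x$, $\dot{\tilde x}$ and $\ddot{\tilde x}_n$ tend to zero, and (1) gives $C^1$-tracking. ∎

### C. Tracking criterion for arbitrary order

**Theorem 1.** Let Assumptions 1–3 hold, and form $H=E+J$ with $r=1$. There is $\vartheta_0>0$, depending only on $K,\omega,\theta,\lambda$, such that the following hold.

(a) Suppose that $H$ is Hurwitz, $\vartheta\le\vartheta_0$ and $\min c_i\ge(n+4)\lambda/2$. Given a bounded set of initial states, for all large $l$ every solution from that set $C^1$-tracks, and $z=O(e^{-\lambda t})$.

(b) Suppose that $E$ has simple roots, $H$ has a root with positive real part, and $\vartheta\le\vartheta_0$. For all large $l$, the initial states that give $C^1$-tracking form a null set.

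(c) Suppose that $E$ has a root off the imaginary axis. For all large $l$, the initial states that give $C^0$-tracking form a null set.

In the set-point case no condition on $l$, $\vartheta$ or the $c_i$ is needed, provided that (a) is read for a neighborhood of the equilibrium.

*Proof:* **Step 1: Modal coordinates.** Suppose that the roots $\pi_k$ of $E$ are simple and imaginary. The numbers $\gamma_k=J(\pi_k)/E'(\pi_k)$ are real, and

$$H/E=1+\sum_k\frac{\gamma_k}{p-\pi_k}.$$

If $H$ has a root with positive real part, some $\gamma_k$ is therefore negative. By the Hermite–Biehler theorem [14], $H$ is Hurwitz exactly when the roots of $E$ are simple and imaginary and all $\gamma_k>0$.

Work at weight $1$, and put $\bar K_i(t)=\omega_i\varphi_i'(\bar y_i(t))$. Since $|\varphi_i''|\le C/l$,

$$|\bar K-K|+|\dot{\bar K}|\le C/l,\qquad |\hat K-\bar K|\le C\varepsilon B/l .$$

The second bound holds while the solutions involved have $|(\xi,\eta)|\le B$ relative to the barred motion.

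Since $E$ is a real polynomial in $p^2$, its roots stay simple and imaginary near $K$. Choose a smooth $S$ with $S^{-1}M_0S=\Lambda$ diagonal. By Proposition 2 and first-order eigenvalue perturbation, the diagonal of $S^{-1}M_1S$ at $K$ is $-\Gamma=-\operatorname{diag}(\gamma_k)$. As is standard in asymptotic integration [15], choose $Q$ so that $\Lambda Q-Q\Lambda$ cancels the off-diagonal part. The substitution $\xi=S(\bar K)(I+\varepsilon Q)w$ gives

$$\dot w=\Big(\frac{\Lambda(\bar K)}{\varepsilon}-\Gamma\Big)w+O\Big(\Big[\varepsilon+\vartheta+\frac{1+B}{l}\Big]|w|+|\eta|+d\Big). \tag{11}$$

For large $t$ and $l$, the constant multiplying $\vartheta$ depends only on $K$.

In the set-point case, $\bar K=K$. For $B\le1$ we then have $\hat K-K=O(\varepsilon^2)$ and $\hat\theta-\theta=O(\varepsilon)$, so the bracket in (11) can be replaced by $\varepsilon$.

**Step 2: Proof of (a).** Put $\gamma=\min\gamma_k$ and $V=|w|^2+\eta^2$. Take $\vartheta_0=c(K)\gamma$ with $c(K)$ small. The imaginary matrix $\Lambda$ does not contribute to $\dot V$, and the term $-2\hat\kappa\eta^2/\varepsilon^2$ absorbs the cross terms. So there are $t_1,\varrho>0$, independent of large $l$, such that

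$$\dot V\le-\gamma V+Cd^2\qquad\text{when }t\ge t_1,\ V\le\varrho l^2 .$$

On $[0,t_1]$ we have $|v_i|\le(l_i/b_i)e^{\lambda t_1}|\zeta_i|$, so Gronwall's inequality bounds $V(t_1)$ independently of $l$. Lemma 1 and the condition on the $c_i$ give $d\le C\varepsilon$, again independently of $l$. For large $l$, therefore, $V$ stays below $\varrho l^2$ and tends to zero. Proposition 3 gives $C^1$-tracking, and $z=\bar\zeta+\tilde\zeta+s=O(\varepsilon^2)$.

In the set-point case the same inequality holds for small $V$. Both $V(t_1)$ and $\sup d$ are small for initial states near the equilibrium.

**Step 3: Proof of (c).** Fix $s(0)$ and use weight $0$. By Proposition 3, every tracking solution lies in one of the closed families

$$|(\xi,\eta)(t)|\le\varrho\quad\text{for all }t\ge j, \tag{12}$$

where $\varrho$ is small and $j$ ranges over large integers. For two members of a family, $\hat K$ is as close to $K$ as required.

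Since $E$ is even, $M_0$ has an eigenvalue with positive real part. Choose $\gamma>0$ smaller than every positive real part. Splitting the spectrum gives a symmetric $P$, with a positive direction, such that

$$(M_0-\gamma I)^\top P+P(M_0-\gamma I)>0 .$$

By (7), the form $V=\xi^\top P\xi-\eta^2$ of the difference satisfies $V'\ge2\gamma V$. It is bounded, so $V\le0$. Lemma 2 applies.

**Step 4: Proof of (b).** By (c), we may assume that all roots of $E$ are imaginary. Use the families (12) at weight $1$. Split $w=(w_+,w_-)$, where $w_+$ contains the modes with $\gamma_k<0$, and let $2\gamma$ be the least $|\gamma_k|$ among those modes.

For small $\vartheta_0$ and large $l,j$, equation (11) shows that $V=|w_+|^2-|w_-|^2-\eta^2$ satisfies $\dot V\ge2\gamma V$ on differences. Again $V\le0$. Conjugate modes have equal $\gamma_k$, so $V$ is positive on some real vector. Lemma 2 applies. ∎

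**Corollary 1.** With $r=1$, the following hold.

(i) If all $\beta_i>0$, then $H$ is Hurwitz when $K_2,\dots,K_m$ are chosen successively large enough. For every plant satisfying Assumption 2 and every $\lambda$, the hypotheses of Theorem 1(a) can be met.

(ii) If $H$ is Hurwitz, then

$$\lambda<\frac{2\sum_{i=1}^{n-1}(\omega_i-\theta_i)}{(n-1)(n+3)} .$$

For $n=2$ this condition is also sufficient.

(iii) Theorem 1(c) applies unless

$$\frac{K_{i+1}}{K_i}\ge\frac{(i+1)(n-i)}{i(n-1-i)}\qquad(1\le i\le n-2).$$

In particular, it applies if $K_{n-1}<(n-1)^2K_1$.

*Proof:* (i) As $K_i\to\infty$, all but two roots of $E_i+J_i$ tend to those of $E_{i-1}+J_{i-1}$. The other two have sum tending to $-\beta_i$ and product tending to $+\infty$. Induction proves the first claim.

For the second claim, take $\theta=0$ and choose $K$ for the formal values $\omega_i=1$, $\lambda=0$. The $\gamma_k$ are linear in $(\omega,\lambda)$. For the given $\lambda$, a large common bandwidth therefore makes $c(K)\min\gamma_k$ exceed $\vartheta$. Finally, take the $k_i$ large.

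(ii) This is the positivity of the coefficient $\sum\beta_i$. For $n=2$, $H=p^2+\beta_1p+K_1$.

(iii) The polynomial $E$ is a multiple of $\sum e_ip^{2i}$ with $e_i=(K_1\cdots K_i)^{-1}$. If its roots in $p^2$ are real, Newton's inequalities give the stated lower bound for $e_i^2/(e_{i-1}e_{i+1})=K_{i+1}/K_i$. The product of these bounds is $(n-1)^2$. ∎

**Remark 1.** Theorem 1(a) covers the initialization $\zeta(0)=0$, $a_i(0)=\alpha_i(0)$ of [5]. For bounded $x(0)$, these initial states are bounded independently of $l$.

### D. Loss of zero-error regulation in third order

Theorem 1 leaves open that the output might converge while the control chatters. We now exclude this for $n=3$ and small $q=K_2/K_1$.

For equal bandwidths $\omega_1=\omega_2=\omega$, assume

$$\omega\ge20\max(|\theta_1|,|\theta_2|)+70\lambda, \tag{13}$$

and define, at weight $r\in[0,1]$,

$$D_r(\nu)=\beta_2\nu^2-(\beta_1+\beta_2+\omega)\nu+\omega .$$

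By (13), $\beta_i/\omega\in[0.95,1.05]$. Evaluating $D_r$ at $0$, $0.42$, $2$ and $2.8$ shows that its roots satisfy

$$0<\nu_-<0.42,\qquad 2<\nu_+<2.8. \tag{14}$$

Put $q_r=\nu_+^2/(\nu_+-1)$. Since $\partial_rD_r=\lambda\nu(2-\nu)$, both $\nu_+$ and $q_r$ increase with $r$. When $\theta=0$ and $\lambda=0$, we have $\nu_+=(3+\sqrt5)/2$. Hence

$$4<q_0<q_1,\qquad q_r=2+\sqrt5+O\big((\lambda+|\theta|)/\omega\big).$$

**Theorem 2.** Consider the set-point case with $n=3$, under Assumptions 2 and 3, and let $l_2\le\omega_2l_3$. Let $\mathcal C$ be the set of initial states whose solutions are bounded and satisfy $z_1\to0$.

(a) If $q<4$, then $\mathcal C$ is null.

(b) Suppose that the bandwidths are equal and satisfy (13). If $q<q_0$, then $\mathcal C$ is null. If $q>q_1$, then $\mathcal C$ contains a neighborhood of the equilibrium.

*Proof:* Shifting the origin of time multiplies both $K_i$ by the same factor, so assume $K_1=1$. Then

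$$H=p^4+(\beta_1+\beta_2)p^3+qp^2+(\omega_2+\beta_1q)p+q .$$

Under (13), with $\bar\nu=(\omega+\beta_1q)/(\beta_1+\beta_2)$, the Routh condition is $q(\bar\nu-1)-\bar\nu^2>0$. The left side is quadratic in $q$, has positive leading coefficient, and is negative at $q=0$. It vanishes at $q=q_r$, where $\bar\nu=\nu_+$. Thus Theorem 1 proves the assertion for $q>q_1$.

For the other assertions, take a solution starting in $\mathcal C$.

**Step 1: The whole state converges.** Since $|v_i|\le l_i$, the control is bounded. Barbalat's lemma, applied twice, gives $\tilde x\to0$. Put

$$\chi=\zeta_2+\tilde a_2/\omega_2=\zeta_2-\zeta_3/\omega_2+o(1),\qquad V=\tfrac12\chi^2+\tfrac12(1+c_2/\omega_2)\zeta_3^2 .$$

The $\zeta_2\zeta_3$ terms in $\dot V$ cancel. From (5) and $\zeta_3v_3\ge l_3(|\zeta_3|-\sigma_3)$,

$$\dot V\le-c_2\zeta_2^2-c_3\zeta_3^2+(l_2/\omega_2-l_3)|\zeta_3|+o(1)\le-cV+o(1).$$

Hence $\zeta\to0$ and $\tilde a\to0$. Equation (10) for $i=3$ gives $y_3\to0$ and $\dot\zeta_3\to0$.

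**Step 2: The vector $\xi$ is bounded at weight $0$.** We use a rescaling argument of the type in [16]. Put $e=z_1$. Up to negligible terms, (1), (4) and (5) give

$$\begin{aligned}
\dot a_1&=-\omega_1l_1\phi(e/\sigma_1)+O(|\tilde a_1|+|e|),\\
\zeta_2&=-\tilde a_1+O(|e|+|\dot e|),\\
e^{(3)}&=\omega_2\dot a_1-\omega_2l_2\phi(\zeta_2/\sigma_2)+o(1).
\end{aligned} \tag{15}$$

Define

$$\rho=\max\big\{\varepsilon,\ |e|^{1/3},\ |\dot e|^{1/2},\ |\ddot e|,\ |\tilde a_1|,\ (\varepsilon^2|\tilde a_1|)^{1/4}\big\}.$$

Then $\rho\to0$, and $\xi$ is bounded if $\rho=O(\varepsilon)$. Suppose instead that $\rho/\varepsilon\to\infty$ along a sequence $t_k^0$. Let $t_k$ maximize $\rho(t)e^{-\lambda|t-t_k^0|}$ on $[T,\infty)$, and write $\rho_k,\varepsilon_k$ for the values at $t_k$. Then

$$\rho_k/\varepsilon_k\to\infty,\qquad t_k\to\infty,\qquad \rho(t)\le\rho_ke^{\lambda|t-t_k|}.$$

Put $R_k=\rho_k^3/\varepsilon_k^2$ and $h_k=\min(1,R_k)$. In this step only, let $\tau=(t-t_k)/\rho_k$, and set

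$$Y_k=e/\rho_k^3,\qquad U_k=\tilde a_1/(\rho_kh_k).$$

The quantity $\max(|Y_k|,|Y_k'|,|Y_k''|,|U_k|)$ equals $1$ at $\tau=0$ and is at most $1+o(1)$ on compact sets. Moreover, $\rho_k/h_k\to0$ and $\rho_kh_k/\varepsilon_k^2\to\infty$.

By (15), $U_k'$ and $Y_k'''$ are locally bounded. A subsequence therefore converges to a nonzero pair $(Y,U)$ on $\mathbb R$, with $Y,Y',Y'',U$ bounded, such that almost everywhere

$$Y'''=\omega_2hU'+\omega_2l_2S,\qquad |S|\le1,\qquad SU=|U|,\qquad -U'\in\partial\Psi(Y).$$

Here $h=\lim h_k$. The convex function $\Psi$ is a positive multiple of $Y^2$, $\sqrt{1+cY^2}$ or $|Y|$, according as $R_k$ tends to zero, a positive number or infinity.

Convexity, applied to second differences, gives $(\Psi(Y))''\ge-U'Y''$ in distributions. Thus the bounded function

$$W=UY''-\tfrac12\omega_2hU^2+(\Psi(Y))'$$

satisfies $W'\ge\omega_2l_2|U|$. So $U$ is integrable and, being Lipschitz, tends to zero at $\pm\infty$. The inclusion for $U'$ then forces $Y\to0$, and boundedness of $Y'''$ gives $Y',Y''\to0$. Hence $W$ vanishes at both ends. It follows that $U\equiv0$ and then $Y\equiv0$, a contradiction.

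**Step 3: Reduction to one nonlinearity.** For motions bounded at weight $0$, we have $\hat K_1=1+O(\varepsilon^2)$ and $\hat\theta=\theta+O(\varepsilon^2)$. Write $Z=Z_2$ and $N=\hat K_2Z$. The quantity $N$ enters only the equation for $A_2$. By (9), the frozen transfer function from $-N$ to $Z$ is

$$\frac{p^2+\varepsilon\beta_1p+1+O(\varepsilon^2)}{p^4+\varepsilon(\beta_1+\beta_2)p^3+\varepsilon\omega_2p+O(\varepsilon^2)} .$$

There is no cancellation at $\varepsilon=0$. So a smooth invertible change $w=S_r(\varepsilon)\xi$, with $S_r(0)$ independent of $r$, gives the controller form

$$\begin{aligned}
w_i'&\simeq w_{i+1}\qquad(i=0,1,2),\\
w_3'&\simeq-N-\varepsilon\big[(\beta_1+\beta_2)w_3+\omega_2w_1\big],\\
Z&=w_0+w_2+\varepsilon\beta_1w_1+\varepsilon^2L(\varepsilon)w,
\end{aligned} \tag{16}$$

with $L$ smooth. Put $w_4=-N$ and $F_k(\nu)=\nu^2-k\nu+k$. If $\kappa\le\hat K_2\le\bar q$, then

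$$\Sigma:=\big(w_4+\kappa(w_0+w_2)\big)\big(w_4+\bar q(w_0+w_2)\big)\le C\varepsilon|w|^2. \tag{17}$$

The symbol of $\Sigma$ is $F_\kappa F_{\bar q}$.

**Step 4: Proof of (a).** Fix $s(0)$. Cover the solutions by the families $|(\xi,\eta)(t)|\le B$ for $t\ge j$, at weight $0$, where $B$ is an integer and $j$ is large depending on $B$. For a difference within a family, $\kappa\le\hat K_2\le q$ with $\kappa=\kappa(B)>0$.

Since $q<4$, the symbol $F_\kappa F_q$ is positive. Lemma 3, (16) and (17) give a form $P$ such that $V=P(w)-\eta^2$ satisfies $V'\ge c|V|$. Boundedness gives $V\le0$. The form $P$ takes a positive value, because it increases to infinity along an exponentially growing solution of $w_0''''+q(w_0''+w_0)=0$. Lemma 2 proves (a).

From now on, assume the hypotheses of (b) and $4\le q<q_0$.

**Step 5: Eventually $\hat K_2\ge1/9$.** At weight $0$, the limit set of $w/(\omega l_2)$ is a compact invariant set of

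$$U''''=-\phi\big(q(U+U'')\big).$$

Choose an odd, nondecreasing $C^1$ function $g$ with $g(U)=U/2$ on $[0,2]$ and $g(U)\le\min(U/2,2)$ for $U\ge0$. Put $G=U'^2-UU''+\int_0^Ug$. At a maximum of $G$ on the invariant set we may assume $U\ge0$, by symmetry. With $y=-U''$,

$$0\ge G''=y^2-g(U)y+U\phi\big(q(U-y)\big)+g'(U)U'^2 . \tag{18}$$

If $y\ge U$, then (18) gives $U^2/2-U\le0$, so $U\le2$. It also gives $U'^2\le2U+Uy-2y^2$. Therefore

$$G\le2U+2y(U-y)+U^2/4\le5 .$$

If $y<U$, then (18) gives $0\le y\le g(U)$ and $U\phi(q(U-y))+g'(U)U'^2\le g(U)^2/4\le1$. Since $U-y\ge U/2$ and $2\phi(4)>1$, this forces $U<2$. Then $y\le1$ and $U'^2\le1/2$, so again $G\le5$.

At a maximum of $|U|$ we have $UU''\le0$, so $|U|-1\le G\le5$. Thus $|U|\le6$ on the limit set. The central difference formula with step $4$, together with $|U''''|\le1$, gives

$$|U''|\le\frac{24}{16}+\frac{16}{12}=\frac{17}{6}.$$

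Hence eventually $|Z|/(\omega l_2)\le8.9$, and $\hat K_2\ge\phi(35.6)/8.9>1/9$.

**Step 6: An increasing energy.** Let $\kappa=1/9$ and $r\in[0,1]$. The roots of $F_{q_r}$ are $\nu_+$ and $\nu_1=\nu_+/(\nu_+-1)$. Put

$$\varsigma=\frac{\nu_+-\nu_1}{\nu_+-\nu_-}\in(0,1),\qquad \varpi=\frac{\varsigma F_\kappa(\nu_+)}{\beta_2\nu_+}>0 .$$

Comparing coefficients gives

$$F_\kappa F_{q_r}-\varpi\nu D_r=(\nu-\nu_+)^2(\nu^2-B_1\nu+B_0),$$

$$B_1=\varsigma(\nu_-+\kappa/\nu_+)+(1-\varsigma)\kappa,\qquad B_0=\kappa/(\nu_+-1).$$

By (14), $B_1^2<0.23<4B_0$, so the last factor is positive. Replacing $q_r$ by $\bar q$ adds $(q_r-\bar q)(\nu-1)F_\kappa$. Consequently, for $\bar q\in(q,q_r)$ close to $q_r$,

$$\varpi^{-1}F_\kappa F_{\bar q}-\nu D_r>0\quad\text{on }[0,\infty). \tag{19}$$

Let $\Phi(y)=\omega\int_0^y\varphi_2$. At weight $r$, consider the Popov-type energy

$$\mathcal H_r=\varepsilon^{-2r}\Phi(\varepsilon^rZ)+\tfrac12w_3^2+w_1w_3-\tfrac12w_2^2 .$$

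Its explicit time derivative is nonnegative, because $2\Phi(y)\ge y\Phi'(y)$. Thus (16) gives

$$\dot{\mathcal H}_r\ge-\beta_1w_2w_4-(w_1+w_3)\big(\omega w_1+(\beta_1+\beta_2)w_3\big)-C\big(\varepsilon|w|+|\eta|+d\big)|w| .$$

The displayed quadratic form has symbol $-\nu D_r$. Add $\varpi^{-1}\Sigma$, using Step 5 and (17), and apply Lemma 3 to (19). We obtain a quadratic form $P_r$ such that, for large $t$,

$$V_r=\mathcal H_r+\varepsilon P_r(w)-\eta^2\quad\text{satisfies}\quad \dot V_r\ge c(|\xi|^2+\eta^2)-Cd^2 . \tag{20}$$

**Step 7: Proof of (b).** Write $\xi_r=\varepsilon^{-r}\xi_0$ for the vector at weight $r$. Since $V_0$ is bounded, (20) shows that $\xi_0$ and the corresponding $\eta$ are square integrable in $t$. So $V_0\to0$ along a sequence, and (20) bounds $V_0$ above by a negligible function.

By construction, $V_r=\varepsilon^{-2r}\big(V_0+O(\varepsilon|\xi_0|^2)\big)$. Therefore

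$$V_r\le C|\xi_{r-1/2}|^2+o(1)\qquad\left(r=\tfrac12,\,1\right).$$

Using (20) first with $r=1/2$ and then with $r=1$ gives

$$\int^\infty|\xi_{1/2}|^2\,d\tau=\int^\infty|\xi_1|^2\,dt<\infty .$$

By (7), $|\xi_{1/2}'|\le C|\xi_{1/2}|+o(1)$. Hence $\xi_{1/2}\to0$, that is, $|\xi_0|^2=o(\varepsilon)$.

For fixed $s(0)$, the solutions are thus covered by the weight-$0$ families $|\xi|^2\le\varrho\varepsilon$, $|\eta|\le1$ for $t\ge j$. Within a family, $|\hat K_2-q|\le C\varrho\varepsilon$. A difference therefore satisfies (16) with $N=qZ$, $d=0$ and an additional error $O(\varrho\varepsilon|w|)$.

For small $\varrho$, Step 6 with $\Phi(y)=qy^2/2$ gives a quadratic form $V_0$ with $\dot V_0\ge c|V_0|$. Boundedness gives $V_0\le0$ on differences. At $w=(1,0,0,0)$ and $\eta=0$, this form equals $q/2+O(\varepsilon)>0$. Lemma 2 completes the proof. ∎

The initialization used in [5] is itself a null set. The next result shows that it does not protect the design.

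**Corollary 2.** Under the hypotheses of Theorem 2, suppose that $q<4$, or that case (b) holds with $q<q_0$. For every initial state there are arbitrarily small, smooth, compactly supported functions $\psi_1(t),\psi_2(t)$ with the following property. If $f_i$ is replaced by $f_i+\psi_i$ in both plant and controller, then the solution is unbounded or $z_1\not\to0$.

*Proof:* We may assume that the initial state lies in $\mathcal C$. Put $\Theta_i=c_i+\varphi_i'(y_i)/\varepsilon^2$. Step 2 gives $y_1\to0$, so $\Theta_1\to\infty$. In particular, $\Theta_1$ is nonconstant on some interval $(T,t_1)$.

Use the coordinates $\zeta_1,\zeta_2$, $\chi_i=\zeta_i+a_i/\omega_i$ for $i=1,2$, and $\chi_3=\zeta_3$. The inputs $\psi_i$ leave $s$ unchanged. They act only on $(\dot\zeta_1,\dot\zeta_2)$, through an invertible matrix.

An adjoint solution of the linearization that annihilates the inputs on $(T,t_1)$ therefore has only $\chi$-components $\pi_1,\pi_2,\pi_3$. The adjoint equations say that $\pi_1,\pi_2$ are constant and

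$$\Theta_1\pi_1+\pi_2=0,\qquad \Theta_2\pi_2-\pi_1+\pi_3=0 .$$

Hence $\pi=0$, and the linearization is controllable. Small inputs supported in $(T,t_1)$ thus reach an open set of values of $(\zeta,a)(t_1)$. The proof of Theorem 2 shows that, for this $s$, the values leading to bounded convergence form a null set. ∎

**Remark 2.** A triple integrator with these known terms belongs to the class considered in [5]. The convergence conclusion of [5, Theorem 1] therefore does not follow from the standing assumptions there. The filter-error hypothesis of [5, Proposition 1] is essential. Multiplying all $l_i$ by a large factor does not secure it, since this leaves $q$ unchanged.

**Remark 3.** The leading polynomial $p^4+qp^2+q$ has imaginary roots exactly when $q\ge4$. The filter damping has vanishing relative size $\varepsilon$, yet it moves the threshold to about $2+\sqrt5$. This is an instance of Ziegler's destabilization paradox from mechanics [17].

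## IV. Example

We apply the theorems analytically to the electromechanical system in [5]. There $f_1=0$, $f_2=-48.75\sin x_1-0.3125x_2$, and $f_3$ is linear. The published parameters give

$$\omega=500,\quad \lambda=0.01,\quad b_i=5,\quad (l_1,l_2,l_3)=(0.1,0.4,20),\quad (c_1,c_2,c_3)=(40,5,5).$$

Thus $\theta=(0,-0.3125)$, $\vartheta=0$ and $q=4$. Condition (13) holds, and $4.23<q_0<q_1<4.24$.

With any constant reference, Theorem 2 shows that this tuning achieves bounded zero-error regulation only from a null set. Raising $l_2$ from $0.4$ to $0.43$ restores local convergence. If all $l_i$ and $b_i$ are then multiplied by a sufficiently large common factor, Theorem 1(a) gives $C^1$-tracking of the sinusoidal reference of [5] from the initial state used there. We make no claim about the original tuning with that sinusoidal reference.

These conclusions are compatible with good short simulations. As a rough estimate, the instability needs $\sqrt{K_1}e^{\lambda t/2}$ to be comparable with $\omega$, which here takes about $10^3$ seconds.

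## V. Conclusions

For the class studied, integrability of the softening widths does not decide convergence. Set-point regulation with convergent control and control rate is decided, up to boundary cases, by the polynomial $H$. Suitably graded loop gains and large bandwidths give semiglobal exact tracking, while in third order too small a gain ratio destroys zero-error regulation.

Theorem 2 leaves open the interval $[q_0,q_1]$, whose length is $O(\lambda/\omega)$. For $n\ge4$, our negative results do not exclude convergence of the output with a chattering control. These cases, together with unequal decay rates and state-dependent control gains, remain for future work.
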